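\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\newcommand{\Tm}{\overline{T}_1}
\newcommand{\Sm}{\overline{S}}
\newcommand{\Sq}{\overline{S^2}}
\newcommand{\Qm}{\overline{Q}}

\begin{document}

\title{A simple quadratic algorithm for the stochastic\\ queue $l$-core of a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the location of a path of length $l$ on a tree with $n$ vertices, when a mobile server on the path works as an $M/G/1$ queue. A path with the least expected response time is called a stochastic queue $l$-core. Zaferanieh and Fathali stated that one can be found in $\max\{O(n^2l),O(n^2\log^2n)\}$ time. We give a short, self-contained proof of the stronger bound $O(n^2)$. It allows real edge lengths and paths that end inside edges, and it needs only $O(n)$ traversals of the tree.
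\end{abstract}

\begin{quote}
\textbf{Keywords:} path location, tree network, $M/G/1$ queue.
\end{quote}

\section{Introduction}

A core of a tree is a path whose total weighted distance to the vertices is as small as possible. Morgan and Slater \cite{MS80} found one in linear time. Minieka \cite{M85} studied paths of a prescribed length, and Becker et al.\ \cite{BCLSS02} and Alstrup et al.\ \cite{ALST01} gave fast algorithms for cores of bounded length. Puerto et al.\ \cite{PRS09} minimized the variance of the distances to a path of bounded length in $O(n^2)$ time, allowing its ends to lie inside edges.

Berman et al.\ \cite{BLC85} introduced the problem of locating the home point of a mobile $M/G/1$ server, and Chiu et al.\ \cite{CBL85} treated it on trees. Zaferanieh and Fathali \cite{ZF17} replaced the point by a path. Their main theorem \cite[Theorem 1]{ZF17} gives the time bound $\max\{O(n^2l),O(n^2\log^2n)\}$ for finding the best path of length $l$. Later, Moshtagh et al.\ \cite{MFSM19} added state-dependent queues, and Fathali and Zaferanieh \cite{FZ25} proposed a polynomial algorithm that also chooses the length. We have seen only the abstracts of these two papers, so our comparison is with \cite{ZF17}.

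The argument in \cite{ZF17} has three parts: a dynamic program over the lengths $0,1,\dots,l$, formulas for shifting a path between each pair of leaves, and a compression of the tree to logarithmic height, quoted from \cite{ALST01}. In this paper all three are dispensed with. The main obstacle is the second moment of the service time, since extending a path changes the service time of every client. We observe that each service time equals the median function at the client's nearest point on the path, minus a term common to all clients. Consequently four numbers describe a path, and they can be updated in constant time. This gives an $O(n^2)$ algorithm.

The theorem in \cite{ZF17} is worded in terms of that paper's own procedure. We solve the same problem within the stated bound, but with a different procedure. Some change is unavoidable, because the second moment recursion used there is incorrect (Example \ref{ex:rec}).

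Several ingredients are classical. The updates of the median function and of the distance sum along an edge go back to Goldman \cite{G71} and to Morgan and Slater \cite{MS80}. The difference appearing in Lemma \ref{lem:service} is the familiar distance saved by a path in the core literature; our point is that it is also the service time. Minimizing a queueing objective piece by piece along edges follows \cite{BLC85,CBL85}, and \cite{PRS09} is the closest quadratic algorithm that we know for a path with a second moment objective.

Section 2 states the model. Section 3 shows how to evaluate a path, and Section 4 how to position its ends. The algorithm and the main theorem are in Section 5.

\section{Problem formulation}

Let $T=(V,E)$ be a tree with vertices $v_1,\dots,v_n$, $n\ge2$, whose edges are segments of positive length. A path may begin and end at any points of these segments. Vertex $v_i$ generates Poisson demands at rate $\lambda_i\ge0$. Its clients go to the nearest point of the path, and the server travels along the path to meet them. We choose the unit of time so that the cruising speed is $1$. Table \ref{terms} lists the notation.

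\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
$d(a,b)$, $[a,b]$ & distance and path between the points $a$ and $b$\\
$\lambda=\sum_i\lambda_i>0$ & total demand rate\\
$w_i=\lambda_i/\lambda$ & weight of $v_i$, so that $\sum_iw_i=1$\\
$p_i$ & point of the path $P$ nearest to $v_i$\\
$\Tm(P)=\sum_iw_id(p_i,v_i)$ & mean travel time of a client\\
$s_i(P)=\sum_jw_jd(p_i,p_j)$ & service time of a demand from $v_i$\\
$\Sm(P)=\sum_iw_is_i(P)$ & mean service time\\
$\Sq(P)=\sum_iw_is_i(P)^2$ & second moment of the service time
\end{tabular}
\caption{Notation.}\label{terms}
\end{table}

The mean queueing delay is
\[
\Qm(P)=\begin{cases}
\dfrac{\lambda\Sq(P)}{2(1-\lambda\Sm(P))}&\text{if }\lambda\Sm(P)<1,\\[2mm]
\infty&\text{otherwise.}
\end{cases}
\]
Given $l\ge0$ and $0\le\beta\le1$, a \emph{stochastic queue $l$-core} is a path of length $l$ that minimizes
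\begin{equation}\label{eq:F}
F(P)=\beta\bigl(\Qm(P)+\Sm(P)\bigr)+(1-\beta)\Tm(P).
\end{equation}
For $\beta=0$ this means $F=\Tm$. This is the objective of \cite{ZF17} under the standing assumptions of its theorem, which in its notation are $G_i=0$, $\alpha_1=0$ and $\alpha_2=1$. Arithmetic operations, comparisons and square roots are counted at unit cost, and a path is stored by its two ends.

\section{Properties}

For a point $x$ and a path $P$, put
\[
g(x)=\sum_jw_jd(x,v_j),\qquad M_k(P)=\sum_iw_i\,g(p_i)^k\quad(k=1,2).
\]
The median function $g$ does not depend on the path.

\begin{lem}\label{lem:service}
Every path $P$ satisfies $s_i(P)=g(p_i)-\Tm(P)$ for all $i$. Hence
\begin{equation}\label{eq:moments}
\Sm=M_1-\Tm,\qquad \Sq=M_2-2\Tm M_1+(\Tm)^2.
\end{equation}
\end{lem}

\begin{proof}
The route from $v_j$ to any point of $P$ enters $P$ at $p_j$, so
\[
d(p_i,p_j)=d(p_i,v_j)-d(p_j,v_j).
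\]
Multiplying by $w_j$ and summing over $j$ gives the identity. Averaging the identity and its square with the weights $w_i$ gives \eqref{eq:moments}.
\end{proof}

Call $(g(b),\Tm,M_1,M_2)$ the \emph{record} of the path $[a,b]$. By Lemma \ref{lem:service} it determines $F([a,b])$. The record of $[a,a]$ is
\begin{equation}\label{eq:start}
\bigl(g(a),\,g(a),\,g(a),\,g(a)^2\bigr).
\end{equation}
The next lemma updates a record in constant time. Edges of length zero are allowed in it.

\begin{lem}\label{lem:extend}
Root the tree at a vertex $a$. Let $z$ be a child of $y$, and let $w$ be the total weight of the subtree $T_z$ rooted at $z$. If $b$ is the point of the edge $yz$ at distance $\delta$ from $y$, then
\begin{equation}\label{eq:update}
\begin{aligned}
g(b)&=g(y)+(1-2w)\delta,\\
\Tm([a,b])&=\Tm([a,y])-w\delta,\\
M_k([a,b])&=M_k([a,y])+w\bigl(g(b)^k-g(y)^k\bigr)\qquad(k=1,2).
\end{aligned}
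\end{equation}
\end{lem}

\begin{proof}
Moving from $y$ to $b$ shortens the distance to each vertex of $T_z$ by $\delta$ and lengthens the distance to each other vertex by $\delta$. This is the first line. When $[a,y]$ grows to $[a,b]$, the point $p_i$ moves from $y$ to $b$ if $v_i\in T_z$, and stays where it is otherwise. This gives the other two lines.
\end{proof}

\begin{exam}\label{ex:rec}
Let $T$ be the path $v_1v_2v_3$ with unit edges and $w_i=1/3$. The service times for $P=[v_1,v_2]$ are $\frac23,\frac13,\frac13$, so $\Sm(P)=\frac49$ and $\Sq(P)=\frac29$. Those for $P'=[v_1,v_3]$ are $1,\frac23,1$, so $\Sq(P')=\frac{22}{27}$. The recursion in \cite[Lemma 1]{ZF17}, which underlies step 6(c) of the algorithm there, has $w=\frac13$ and $\delta=1$ and gives instead
\[
\Sq(P)+2w\delta\,\Sm(P)+w(1-w)\delta^2=\tfrac{20}{27}.
\]
\end{exam}

\section{Queue $l$-core problem}

Fix an edge $e=uv$ that is to contain one end of the path. For $0\le t\le d(u,v)$, subdivide $e$ by a vertex $a$ of weight zero at distance $t$ from $u$, and root the tree at $a$. At the two extreme values of $t$ we keep an edge of length zero. Then the parent relation and the subtree weights do not depend on $t$, while all edge lengths and all distances from $a$ to vertices are affine in $t$.

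For a vertex $z$ with parent $y$, let
\[
I_z=\{t\in[0,d(u,v)]:\ d(a,y)\le l\le d(a,z)\}.
\]
This is a closed interval, possibly empty. For $t\in I_z$ let $P_z(t)=[a,b]$, where $b$ is the point of $yz$ at distance $l-d(a,y)$ from $y$. The paths $P_z(t)$ are exactly the paths of length $l$ with an end on $e$. Those contained in $e$ are obtained with $y=a$.

\begin{lem}\label{lem:degree}
For each of the paths $[a,z]$ and $P_z(t)$, the first three entries of the record and $\Sm$ are affine in $t$, while $M_2$ and $\Sq$ are polynomials in $t$ of degree at most two.
\end{lem}

\begin{proof}
The record \eqref{eq:start} has these degrees, since $g(a)$ is affine. The update \eqref{eq:update} preserves them, since $w$ is constant and $\delta$, which is $d(y,z)$ or $l-d(a,y)$, is affine. Now apply \eqref{eq:moments}.
\end{proof}

Suppose that $I_z\ne\emptyset$. For the path $P_z(t)$ define the polynomials
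\[
L=1-\lambda\Sm,\qquad N=\tfrac12\beta\lambda\Sq+L\bigl(\beta\Sm+(1-\beta)\Tm\bigr),\qquad R=N'L-NL'.
\]
Where $L>0$ we have $F=N/L$ and $F'=R/L^2$. The \emph{candidates} are the endpoints of $I_z$ and, unless $R$ is the zero polynomial, the roots of $R$ in $I_z$. Since $\deg R\le2$, there are at most four.

\begin{lem}\label{lem:min}
The function $F(P_z(t))$ is monotone between consecutive candidates. In particular, it attains its minimum over $I_z$ at a candidate.
\end{lem}

\begin{proof}
For $\beta=0$ the function is affine. Let $\beta>0$, and let $J$ be the closed interval between two consecutive candidates. As $R$ does not change sign on $J$, the function is monotone on the interval $\{t\in J:L(t)>0\}$, and it is $\infty$ on the rest of $J$. If both parts are nonempty, they meet at a zero $t_0$ of $L$. There $\Sq\ge(\Sm)^2=\lambda^{-2}$, so $N(t_0)>0$. Thus $F$ increases to $\infty$ as $t$ approaches $t_0$ from the finite side, and it is monotone on all of $J$.
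\end{proof}

\section{Algorithm $l$-core}

In steps (a) and (b) below, $t$ is an indeterminate and each polynomial is stored by its coefficients.

\medskip
\noindent\textbf{Algorithm [QCORE]}
\begin{enumerate}
\item For each edge $e$ of $T$, insert the root $a$ on $e$ as in Section 4 and do the following.
\begin{enumerate}
\item Compute the subtree weights, the distances from $a$, and the record \eqref{eq:start}.
\item Visit the vertices $z\ne a$, parents before children. If $y$ is the parent of $z$, apply \eqref{eq:update} to the record of $[a,y]$ with $\delta=d(y,z)$ to get the record of $[a,z]$. If $I_z\ne\emptyset$, apply it also with $\delta=l-d(a,y)$ to get the record of $P_z(t)$.
\item For each $z$ with $I_z\ne\emptyset$, use \eqref{eq:moments} to find the candidates and to evaluate $F$ at them. Keep the best path seen so far.
\end{enumerate}
\item Return the path kept. If there was no candidate, report that $T$ has no path of length $l$.
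\end{enumerate}

\begin{thm}\label{thm:main}
Algorithm QCORE finds a stochastic queue $l$-core of $T$, or reports that no path of length $l$ exists, in $O(n^2)$ time and $O(n)$ space. In particular, the problem is solved within $\max\{O(n^2l),O(n^2\log^2n)\}$ time.
\end{thm}

\begin{proof}
The paths of length $l$ are the paths $P_z(t)$, over all $e$, $z$ and $t\in I_z$. Lemmas \ref{lem:service} and \ref{lem:extend} show that the computed values of $F$ are correct. By Lemma \ref{lem:min}, for each $e$ and $z$ some candidate is a best choice of $t$. So the path returned is optimal.

By Lemma \ref{lem:degree}, each polynomial has at most three coefficients. Step (a) therefore takes $O(n)$ time, by one upward and one downward pass, and steps (b) and (c) take constant time for each $z$. There are $n-1$ choices of $e$, and the same storage serves for all of them.
\end{proof}

The theorem is now proved, and the rest of this section concerns variants. The procedure in \cite{ZF17} works with paths through a chosen root and advances in unit steps. The bound also holds if such conditions are regarded as part of the problem.

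\begin{cor}
Theorem \ref{thm:main} remains true under each of the following restrictions, and when the first is combined with either of the others:
\begin{enumerate}
\item the path contains a given vertex $q$;
\item both ends of the path are vertices;
\item the edge lengths and $l$ are integers, and the ends lie at integer distances from the vertices (here rounding is counted at unit cost).
\end{enumerate}
\end{cor}

\begin{proof}
For $x\in V$ the distance $d(a,x)$ has slope $\pm1$ in $t$. Hence an end of $P_z(t)$ can be a vertex of $T$ only when $t$ is an endpoint of $I_z$. Also, $P_z(t)$ contains $q$ if and only if $q$ is one of its ends or $y\in T_q$, and the last condition does not depend on $t$. Thus under restrictions 1 and 2 the admissible values of $t$ form either all of $I_z$ or a subset of its endpoints. It suffices to discard the inadmissible candidates. Each test takes constant time once the vertices of $T_q$ are marked.

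Under restriction 3 the admissible values are the integers in $I_z$, and the endpoints of $I_z$ are integers. By the monotonicity in Lemma \ref{lem:min}, it suffices to round each candidate up and down.
\end{proof}

Step 7(b) of the procedure in \cite{ZF17} adds a further copy of $\Qm$ to \eqref{eq:F}. This variant is covered as well: after changing the coefficients in $N$, Lemma \ref{lem:min} and its proof apply to any nonnegative linear combination of $\Qm$, $\Sm$ and $\Tm$.

\subsection{Numerical example}

Take the tree of Example \ref{ex:rec} with $l=1$, $\lambda=1$ and $\beta=\frac12$. Put $a$ on the edge $v_2v_1$ at distance $t$ from $v_2$, and let $z=v_3$. Then $I_z=[0,1]$, and $P_z(t)$ runs through all paths of length $1$. We start from $g(a)=(2+t)/3$ and apply \eqref{eq:update} with $(w,\delta)=(\frac23,t)$ and then with $(w,\delta)=(\frac13,1-t)$. The result is
\[
\Tm=\frac13,\qquad M_1=\frac79,\qquad M_2=\frac{17-2t+2t^2}{27}.
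\]
By \eqref{eq:moments} and \eqref{eq:F},
\[
\Sm=\frac49,\qquad \Sq=\frac{6-2t+2t^2}{27},\qquad F=\frac7{18}+\frac{3-t+t^2}{30}.
\]
The candidates $t=0,\frac12,1$ give the values $\frac{176}{360},\frac{173}{360},\frac{176}{360}$. The unique $l$-core joins the midpoints of the two edges. Neither of its ends is a vertex, so the roots of $R$ cannot be left out of the candidates.

\section{Summary and conclusion}

A stochastic queue $l$-core of a tree can be found in $O(n^2)$ time and linear space, whatever the value of $l$. The identity $s_i(P)=g(p_i)-\Tm(P)$ reduces the extension of a path to a constant time update. Once the edges containing the two ends are chosen, the best position of the path is found by solving one equation of degree at most two.

\end{document}
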